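# Minimax estimation over symmetric convex classes for 2-mixing data, with an application to panel time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2-mixing condition restricts only the joint laws of pairs of observations. We ask how well a marginal density can be estimated under such a condition. The model consists of the uniformly bounded densities in an arbitrary symmetric convex class, and the loss is an arbitrary seminorm that is bounded on the model. Under an integrability condition on the joint densities, we show that the minimax risk equals, up to constants, a deterministic Hilbert–Schmidt width of the class. This holds when the 2-mixing size is below one or above an explicit threshold, and for every size other than one when the problem is translation invariant. Above the threshold, stationary pairwise independent processes are already least favourable.

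For all sizes other than one, we deduce the exact $L_p$ rates over Besov classes of continuous densities on the $d$-dimensional torus. For example, for every size above one the best uniform rate over an $s$-Hölder class is $T^{-s/(2s+2d)}$, and linear estimators are suboptimal by a power of $T$ when $2<p<\infty$. We also obtain the corresponding minimax rates for regression and panel time series with bounded responses, assuming 2-mixing without any condition on joint densities.

*Keywords:* density estimation, 2-mixing, minimax risk, pairwise independence, panel time series.

## 1 Introduction

The study of density estimation from dependent observations goes back at least to Rosenblatt (1970). For linear processes the effect of dependence can be read off from the autocovariances (Hall and Hart, 1990). For nonlinear processes one usually imposes a mixing condition and bounds the risk of a particular estimator; see Viennet (1997), Bosq (1998), Ragache and Wintenberger (2006), Dedecker and Merlevède (2017) and Lovas and Tukora (2026). Deb and Mukherjee (2024) give bounds for empirical risk minimisation which cover slow mixing. In this literature optimality is typically established by comparison with the lower bound for independent data. When the upper bound is slower than that, the comparison does not say whether the estimator or the dependence is to blame.

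Johannes and Subba Rao (2007) use 2-mixing, which constrains only pairs of observations. They bound the pointwise risk of the kernel estimator for every 2-mixing size $v$. They recover the rate for independent data when $v>1+1/q$, where $q$ measures the integrability of the joint densities. They close by asking whether such bounds are minimax, and whether the estimator can be tuned without knowing $v$. Behind both questions lies a more general one: how much can be learnt about a density when only pairs of observations are controlled?

In Section 3 we answer this question for the bounded densities in any symmetric convex class, with any seminorm bounded on the class as the loss. The minimax risk is equivalent to a width of the class, evaluated at the noise level $T^{-(v\wedge1)/2}$. The result covers $v<1$ and $v>1+1/q$, and all $v\ne1$ for translation invariant problems. It is nonasymptotic, its constants do not depend on the class or the loss, and it gives the dependence on the confidence level. Within each regime the optimal estimator does not use $v$.

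Computing the width for Besov classes shows that pointwise results give too favourable a picture. Over an $s$-Hölder class, and for any $v>1$, the $L_p$ rate for independent data survives if and only if $p<2+d/s$. Even exact pairwise independence does not extend this range. Moreover, for $2<p<\infty$ no deterministic choice of kernel and bandwidth attains the minimax rate.

The main step is Proposition 3.3. It shows that a sample from a bounded random perturbation of a density can be hidden inside an *exactly* pairwise independent stationary sequence, provided that the covariance operator of the perturbation has norm at most $1/T$. No structure is required of the perturbation, and no logarithm is lost.

The closest construction we know is due to Narayanan (2018), who shows that a pairwise independent random walk can have maximum of order $\sqrt T\log T$. He mixes one particular biased law with compensating laws, using absolute summability of its correlations, and proves the upper bound by a trace argument. We share the idea of compensation, but need only an operator norm bound. Our estimators are variants of minimum kernel distance estimators (Briol et al., 2019), whose robustness to dependence was observed by Chérief-Abdellatif and Alquier (2022). The reduction of a statistical problem to a deterministic one is in the spirit of Donoho and Liu (1991) and Donoho (1994), who treat real-valued functionals of independent or Gaussian observations.

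In Section 4 we consider regression with bounded responses. In Section 5 we turn to panel time series and determine how much is gained by adding individuals when only 2-mixing is assumed. The proofs are collected in the appendix.

## 2 Notation

Let $\mu$ be a probability measure on a measurable space $\mathcal Z$. Densities, integrals and the norms $\|\cdot\|_p$ refer to $\mu$. The norm of $\ell^2$ is written $|\cdot|$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

**Definition 2.1.** For random elements $Y,Y'$ let
$$\alpha(Y,Y')=\sup_{A\in\sigma(Y),\,B\in\sigma(Y')}|P(A\cap B)-P(A)P(B)|.$$
A stationary process $\{Z_t\}$ is *2-mixing with size* $v>0$ if $\alpha(Z_0,Z_k)\le Ck^{-v}$ for all $k\ge1$. The constant $C\ge1$ is fixed throughout.

**Definition 2.2.** Let $\mathcal S=-\mathcal S$ be a convex subset of $L_1(\mu)$, and let $M\ge2$. Put
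$$\mathcal F=\Big\{f:\ 0\le f\le M,\ \int f=1,\ f-1\in\mathcal S\Big\},\qquad \mathcal H=\Big\{h\in\mathcal S:\ |h|\le1,\ \int h=0\Big\}.$$
The loss is a seminorm $\|\cdot\|$ on a vector space containing $\mathcal F$, such that $0<\sup_{h\in\mathcal H}\|h\|<\infty$.

Note that $1+\mathcal H\subset\mathcal F$, and that $(f-f')/M\in\mathcal H$ for $f,f'\in\mathcal F$. Estimators take values in the vector space of Definition 2.2. They may be randomised, and their losses are assumed to be measurable.

**Definition 2.3.** For a measurable map $\Phi:\mathcal Z\to\ell^2$, let $\|\Phi\|_r$ be the $L_r$ norm of $|\Phi|$, and let $\Phi[h]=\int\Phi h\,d\mu$. For $\sigma>0$ and $r\in\{2,\infty\}$ define
$$w_\Phi(\sigma)=\sup\{\|h\|:\ h\in\mathcal H,\ |\Phi[h]|\le\sigma\},\qquad w_r(\sigma)=\inf_{\|\Phi\|_r\le1}w_\Phi(\sigma).$$

The maps $h\mapsto\Phi[h]$ with $\|\Phi\|_2\le1$ are exactly the operators from $L_2(\mu)$ to $\ell^2$ of Hilbert–Schmidt norm at most one. We therefore call $w_2$ and $w_\infty$ *Hilbert–Schmidt widths*. They are nondecreasing, and $0<w_2\le w_\infty$. Shrinking $h$ towards zero gives, for $h\in\mathcal H$ and $\lambda\ge1$,
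$$\|h\|\le w_\Phi(\sigma)\big(1\vee|\Phi[h]|/\sigma\big),\qquad w_r(\lambda\sigma)\le\lambda w_r(\sigma).\tag{2.1}$$

In the examples $\mathcal Z$ is the torus $\mathbb T^d=[0,1)^d$ and $\mu$ is Lebesgue measure.

**Definition 2.4.** Let $1\le\kappa\le\infty$ and $s>d/\kappa$. Let $\{\psi_{jk}\}$ be a periodised, compactly supported orthonormal wavelet basis of regularity greater than $s$. Let $Q_j$, $j\ge0$, be the projection onto level $j$, with the constants included in level $0$. The Besov norm is
$$\|h\|_{s,\kappa}=\sup_{j\ge0}2^{js}\|Q_jh\|_\kappa .$$
For $\kappa=\infty$ this is the Hölder(–Zygmund) norm of order $s$.

## 3 Density estimation

We observe $Z_1,\dots,Z_T$ from a stationary process with marginal density $f$. The conditions on the dependence are those of Johannes and Subba Rao (2007, Section 3).

**Assumption 3.1.**

(i) $f\in\mathcal F$, and $\{Z_t\}$ is 2-mixing with size $v$.

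(ii) For $k\ge1$ the pair $(Z_0,Z_k)$ has a density $f^{(0,k)}$, and $F_k=f^{(0,k)}-f\otimes f$ satisfies $\|F_k\|_{L_{p_F}(\mu\otimes\mu)}\le C$. Here $p_F\in(2,\infty]$ is fixed, and $q=1-2/p_F$.

Let $\mathcal P_v$ be the class of these processes. For every $v$ it contains all stationary pairwise independent processes with marginal density in $\mathcal F$. Put
$$R_T=\inf_{\tilde f}\sup_{\mathcal P_v}E\|\tilde f-f\|,\qquad \sigma_T=T^{-(v\wedge1)/2}.$$

We first define the estimator. Fix $r\in\{2,\infty\}$. For $1\le i\le\lceil\log_2T\rceil$ choose $\Phi_i$ with $\|\Phi_i\|_r\le1$ and $w_{\Phi_i}(2^{-i})\le2w_r(2^{-i})$. Let $\mathcal C_0=\mathcal F$ and
$$\mathcal C_j=\Big\{g\in\mathcal F:\ \Big|\frac1T\sum_{t=1}^T\Phi_i(Z_t)-\Phi_i[g]\Big|<2^{-i}\ \text{ for all }i\le j\Big\},\qquad 1\le j\le\lceil\log_2T\rceil .$$
Let $\hat f_r$ be an element of the last nonempty $\mathcal C_j$. To make the choice measurable, take the first such element from a fixed sequence in $\mathcal F$ whose image under $g\mapsto(\Phi_i[g])_i$ is dense in the image of $\mathcal F$. The estimator does not depend on $v$, $q$ or $C$.

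**Theorem 3.1.** *Let $v\ne1$, $T\ge1$ and $\lambda\ge1$.*

*(i) For $r=\infty$, and also for $r=2$ if $v>1+1/q$,*
$$\sup_{\mathcal P_v}P\big(\|\hat f_r-f\|>2M\,w_r(\lambda\sigma_T)\big)\le\frac{c_1}{\lambda^2},$$
*where $c_1$ depends only on $M,C,v$ and $q$.*

*(ii) For $r=2$, and also for $r=\infty$ if $v<1$, every estimator $\tilde f$ satisfies*
$$\sup_{\mathcal P_v}P\big(\|\tilde f-f\|\ge\tfrac13\,w_r(\lambda\sigma_T)\big)\ge\frac1{260\lambda^2}.$$
*If $v>1$, this remains true when the supremum is restricted to pairwise independent processes.*

**Corollary 3.2.** *Let $v\neq1$. Then $w_2(\sigma_T)\lesssim R_T\lesssim w_\infty(\sigma_T)$, and*
$$R_T\asymp\begin{cases}w_2(T^{-1/2}),& v>1+1/q,\\ w_\infty(T^{-v/2}),& v<1.\end{cases}$$
*If $\mathcal Z=\mathbb T^d$ with Lebesgue measure, and $\mathcal S$ and $\|\cdot\|$ are translation invariant, then $w_2=w_\infty$. In that case $R_T\asymp w_2(\sigma_T)$ for all $v\ne1$, and the single estimator $\hat f_\infty$ attains all these rates. The constants depend only on $M,C,v$ and $q$.*

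**Remark 3.1.** Once $v>1+1/q$, faster decay of the dependence between pairs cannot improve the order of the risk. The order of the risk is already that of pairwise independence. Theorem 3.1 also shows that an error probability of order $\delta$ is paid for by replacing $\sigma_T$ with $\sigma_T/\sqrt\delta$. Devices such as the median of means cannot reduce this price. □

**Remark 3.2.** When $v$ is known, the upper bounds also hold in mean square. Choose one $\Phi$ with $\|\Phi\|_r\le1$ and $w_\Phi(\sigma_T)\le2w_r(\sigma_T)$, and put $Y=T^{-1}\sum_t\Phi(Z_t)$. Let $\check f\in\mathcal F$ minimise $|Y-\Phi[\,\cdot\,]|$ to within $\sigma_T$. Then
$$|\Phi[\check f-f]|\le2|Y-\Phi[f]|+\sigma_T.\tag{3.1}$$
By (2.1) and Lemma A.1, $E\|\check f-f\|^2\lesssim w_r(\sigma_T)^2$ in the cases covered by Theorem 3.1(i). □

The lower bounds come from random functions $h$ which satisfy
$$E\Big(\int gh\Big)^2\le\sigma^2\|g\|_r^2\qquad\text{for all }g\in L_r(\mu).\tag{3.2}$$

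**Proposition 3.3.** *Let $h$ be a random function with finitely many values, each of them bounded. Suppose that $h\ge-1$ and $\int h=0$, and that $Eh(z)=0$ and $Eh(z)^2\le1$ for all $z$. Let $\Pi$ be the law of $T$ observations which, given $h$, are independent with density $1+h$.*

*(i) If (3.2) holds with $r=2$ and $\sigma=T^{-1/2}$, there is a stationary pairwise independent process with marginal law $\mu$ such that*
$$P\big((Z_1,\dots,Z_T)\in\cdot\,\big)\ge\Pi(\cdot)/130 .$$

*(ii) If $v<1$ and (3.2) holds with $r=\infty$ and $\sigma=T^{-v/2}$, the same inequality holds for a process in $\mathcal P_v$ with marginal law $\mu$.*

Thus, with probability bounded away from zero, a process with marginal density $1$ produces an independent sample from $1+h$. This is possible even when $1$ and $1+h$ are very easy to distinguish from independent data.

### 3.1 A comparison with the rates for independent observations

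Let $\mathcal S=\{h:\|h\|_{s,\kappa}\le\Delta\}$ with $\Delta>0$, and let the loss be $\|\cdot\|_p$, where $1\le p\le\infty$. Define
$$\gamma_1=\frac{s}{s+d/2},\qquad\gamma_2=\frac{s-d/\kappa+d/p}{s-d/\kappa+d},\qquad\gamma=\gamma_1\wedge\gamma_2,$$
and
$$\rho(\sigma)=\begin{cases}\sigma^\gamma\,(\log(1/\sigma))^{1/p},&\text{if }\gamma_1=\gamma_2\text{ and }\kappa\ne2,\\ \sigma^\gamma,&\text{otherwise.}\end{cases}\tag{3.3}$$

**Theorem 3.4.** *For this class and loss, with $s>d/\kappa$, we have $w_2(\sigma)\asymp w_\infty(\sigma)\asymp\rho(\sigma)$ as $\sigma\to0$. Hence $R_T\asymp\rho(\sigma_T)$ as $T\to\infty$ for every $v\ne1$, and $\hat f_\infty$ attains this rate.*

In particular, for a Hölder class and any $v>1$, or under pairwise independence,
$$R_T\asymp\begin{cases}T^{-s/(2s+d)},&p<2+d/s,\\ (\log T/T)^{s/(2s+d)},&p=2+d/s,\\ T^{-(s+d/p)/(2s+2d)},&p>2+d/s.\end{cases}$$
For $v<1$, replace $T$ by $T^v$.

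**Remark 3.3.** For independent data and $d=1$ the rate is, up to logarithms, $T^{-(\gamma_1\wedge\gamma_2')/2}$, where $\gamma_2'=(s-1/\kappa+1/p)/(s-1/\kappa+1/2)$ (Donoho et al., 1996). Hölder classes then show no change of exponent as $p$ grows.

There is also a difference for the $L_2$ loss. If $\kappa<2$ and $v>1$, Theorem 3.4 gives $T^{-s'/(2s'+d)}$ with $s'=s-d/\kappa+d/2$. This is the rate of the best *linear* estimator for independent data. The gain of wavelet thresholding over linear smoothing in $L_2$ therefore requires more than pairwise independence. □

**Remark 3.4.** Let $\kappa=\infty$ and $\|h\|=|h(z_0)|$. Then $w_\infty(\sigma)\asymp\sigma^{s/(s+d)}$. The upper bound follows from Theorem 3.4 with $p=\infty$. For the lower bound, take a smooth bump at $z_0$ with integral zero, width $b$ and height of order $b^s$; it satisfies $|\Phi[h]|\le\|h\|_1\lesssim b^{s+d}$. So for $v<1$ and $d=1$ the mean squared error rate $T^{-vs/(s+1)}$ found by Johannes and Subba Rao (2007) is minimax, and uniform estimation is no harder than estimation at one point. □

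The next example concerns a loss which is not an $L_p$ norm. We identify a density with its distribution function.

**Corollary 3.5.** *Let $\mathcal F$ consist of all densities on $[0,1)^d$ bounded by $M$, and let $v\ne1$. The minimax risk over $\mathcal P_v$ for estimating the distribution function in the supremum norm is of order $\sigma_T(\log T)^d$.*

For $d=1$ and summable pairwise coefficients, the upper bound $T^{-1/2}\log T$ for the empirical distribution function is known (Rio, 2017, Chapter 7). The corollary shows that no estimator removes the logarithm, even under pairwise independence.

### 3.2 The risk of linear estimators

Call an estimator *linear* if it has the form $T^{-1}\sum_tL(Z_t)$ for an integrable map $L:\mathbb T^d\to L_p$, which may depend on $T$. This includes all kernel and series estimators with deterministic tuning parameters.

**Theorem 3.6.** *In the setting of Theorem 3.4, let $\kappa=\infty$, $2\le p<\infty$ and $v\ne1$. The minimax risk over $\mathcal P_v$ among linear estimators is of order $\sigma_T^{s/(s+d-d/p)}$.*

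For $2<p<\infty$ this exponent is smaller than both $\gamma_1$ and $\gamma_2$. Enlarging the bandwidth is therefore not enough to compensate for dependence. When $2<p<2+d/s$ and $v>1$, the rate for independent data is still attainable, but only by nonlinear estimators.

## 4 Nonparametric regression

We now observe a stationary process $\{(X_t,Z_t)\}$ with $Z_t\in\mathbb T^d$, and estimate $\varphi(z)=E[X_t\mid Z_t=z]$. Let $f$ be the density of $Z_t$, and let $s>d/\kappa$.

**Assumption 4.1.** $|X_t|\le1$, $f\ge1/M$, $\|f-1\|_{s,\kappa}\le\Delta$ and $\|\varphi f\|_{s,\kappa}\le\Delta$.

**Theorem 4.1.** *Let $v\ne1$ and $1\le p\le\infty$. Over all processes $\{(X_t,Z_t)\}$ which satisfy Assumption 4.1 and are 2-mixing with size $v$,*
$$\inf_{\tilde\varphi}\sup E\|\tilde\varphi-\varphi\|_p\asymp\rho(\sigma_T),\qquad T\to\infty,$$
*with $\rho$ as in (3.3). The lower bound already holds for binary responses, a uniform design and bounded joint densities. If $v>1$, it holds for pairwise independent observations.*

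## 5 Nonparametric panel time series

Suppose we observe $(X_{t,i},Z_{t,i})$ for individuals $i=1,\dots,N$ at times $t=1,\dots,T$. The panel is stationary in $t$, and $E[X_{t,i}\mid Z_{t,i}=z]=\varphi(z)$ for every $i$. The design densities $f_i$ may differ. We use the two mixing sizes introduced by Johannes and Subba Rao (2007).

**Definition 5.1.** The panel is *2-mixing with sizes $v$ and $u$* if, for all $t\ne\tau$,
$$\alpha\big((X_{t,i},Z_{t,i}),(X_{\tau,j},Z_{\tau,j})\big)\le\begin{cases}C|t-\tau|^{-v},&i=j,\\ C|t-\tau|^{-u},&i\ne j.\end{cases}$$

The dependence between individuals at the same time is unrestricted. Unlike these authors, we make no assumption on joint densities, and our lower bound uses this freedom.

**Theorem 5.1.** *Let $u,v\in(0,\infty)\setminus\{1\}$ and $1\le p\le\infty$, and put*
$$n=\min\big\{T^{(u\vee v)\wedge1},\ N\,T^{v\wedge1}\big\}.$$
*Over all panels which are 2-mixing with sizes $v$ and $u$, and in which every individual satisfies Assumption 4.1,*
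$$\inf_{\tilde\varphi}\sup E\|\tilde\varphi-\varphi\|_p\asymp\rho(n^{-1/2})$$
*as $T\to\infty$, uniformly in $N\ge1$.*

If $u\le v$, the panel is worth as much as one individual, and the smaller size $u$ plays no role. If $v<u$, the effective sample size $n$ grows linearly in $N$ until $N$ reaches $T^{(u\wedge1)-(v\wedge1)}$. Further individuals do not improve the rate.

## 6 Discussion

For symmetric convex models, in the ranges of $v$ covered by Corollary 3.2, estimation under 2-mixing has the same difficulty as a deterministic problem. That problem is to recover the density from the best Hilbert–Schmidt measurement of it, with an error of size $\sigma_T$. Independence gives more than this because it provides concentration over many directions at once, which no condition on pairs can supply.

Several cases remain open. For $1<v\le1+1/q$ we determine the risk only when $w_2\asymp w_\infty$, as in the translation invariant and Besov cases. At $v=1$ the same proofs give the lower bound $w_2(T^{-1/2})$ and the upper bound $w_\infty((\log T/T)^{1/2})$. Shape constrained classes are not symmetric and are not covered. Finally, the least favourable processes depend on $T$, and our lower bounds make no claim about classes with a prescribed rate of strong mixing.

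## A Appendix: Proofs

### A.1 Proofs: The least favourable processes

In this subsection $\|\cdot\|_{\rm op}$ is the operator norm of a matrix and $\preceq$ is the semidefinite order.

**Proof of Proposition 3.3.** Let $K(y,z)=Eh(y)h(z)$, so that $|K|\le1$. A *sampled block* is a vector of $2T$ observations obtained by drawing $h$ and then sampling independently from $1+h$. Since $Eh(z)=0$, any two of its coordinates have joint density $1+K$.

Any law for a block of length $2T$ gives a stationary process, by concatenating independent copies and shifting time uniformly over $\{0,\dots,2T-1\}$. With probability $(T+1)/(2T)>1/2$, the times $1,\dots,T$ fall in a single block.

*Proof of (ii).* Concatenate sampled blocks. Then $F_k=(1-k/(2T))_+K$, so $|F_k|\le1$. Since $\int_Ah=\frac12\int(2\cdot1_A-1)h$, condition (3.2) and the Cauchy–Schwarz inequality give
$$\alpha(Z_0,Z_k)\le T^{-v}/4\le k^{-v}\qquad\text{for }k<2T.$$
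For larger $k$ the coefficient vanishes. The law of $(Z_1,\dots,Z_T)$ is at least $\Pi/2$.

*Proof of (i).* We shall construct a *compensating block* of length $2T$, any two coordinates of which have joint density $1-c_TK$, where $c_T>1/64$. Given this, use a sampled block with probability $c_T/(1+c_T)>1/65$, and a compensating block otherwise. Every pair in the resulting block has density exactly $1$. The concatenated process is then pairwise independent, and the law of $(Z_1,\dots,Z_T)$ is at least $\Pi/130$.

*Step 1: candidates.* Let $h$ take the values $h_1,\dots,h_m$ with probabilities $\pi_1,\dots,\pi_m$, and put $U(z)=(\sqrt{\pi_l}\,h_l(z))_{l\le m}\in\mathbb R^m$. Then
$$K(y,z)=\langle U(y),U(z)\rangle,\qquad|U|\le1,\qquad\int U=0.$$
By (3.2) the operator $g\mapsto\int Ug$ has norm at most $T^{-1/2}$. So does its adjoint, and hence $\int UU^\top\preceq I/T$.

Let $Y_t^+,Y_t^-$, $1\le t\le2T$, be independent with law $\mu$. We shall keep one candidate from each pair, as is done for a different purpose in kernel thinning (Dwivedi and Mackey, 2021). Put
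$$x_t=\tfrac12\big(U(Y_t^+)-U(Y_t^-)\big).$$
Then $|x_t|\le1$ and $Ex_tx_t^\top\preceq I/(2T)$.

*Step 2: an unbiased regularisation.* The matrix with columns $x_t$ can have a large norm. We replace its columns by vectors which have the same conditional means and always form a matrix of bounded norm.

Split the times into two halves $H_1$ and $H_2$, each of size $T$. For $t\in H_i$ let
$$G_t=\Big(I+\sum_{\tau\in H_i\setminus\{t\}}x_\tau x_\tau^\top\Big)^{-1},\qquad\bar G=EG_t,\qquad y_t=\bar G^{-1}G_tx_t .$$
The matrix $\bar G$ does not depend on $t$. Since $(I+S)^{-1}\succeq I-S$ for $S\succeq0$, we have $\bar G\succeq I/2$. The matrix $G_t$ is independent of $Y_t^\pm$, so $E[y_t\mid Y_t^\pm]=x_t$. The two halves are independent, and therefore
$$E\big[\langle y_t,y_\tau\rangle\mid Y_t^\pm,Y_\tau^\pm\big]=\langle x_t,x_\tau\rangle,\qquad t\in H_1,\ \tau\in H_2.\tag{A.1}$$

Let $\Xi_i$ and $V_i$ be the matrices with columns $x_t$ and $y_t$, $t\in H_i$. From
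$$(I+\Xi_i\Xi_i^\top)G_tx_t=(1+x_t^\top G_tx_t)\,x_t$$
we obtain
$$V_i=\bar G^{-1}(I+\Xi_i\Xi_i^\top)^{-1}\Xi_iD_i ,$$
where $D_i$ is diagonal with entries in $[1,2]$. The singular values of $(I+\Xi_i\Xi_i^\top)^{-1}\Xi_i$ have the form $a/(1+a^2)\le1/2$. Hence $\|V_i\|_{\rm op}\le2$. Consequently the matrix
$$A=-\tfrac18V_1^\top V_2$$
satisfies $\|A\|_{\rm op}\le1/2$ for every realisation of the candidates.

*Step 3: signs with prescribed correlations.* We use the sine transform of Krivine (1979). Let $B_{t\tau}=\sin(\pi A_{t\tau}/2)$. The entrywise product of two matrices is a submatrix of their Kronecker product, so the operator norm is submultiplicative for entrywise products. The power series of the sine thus gives $\|B\|_{\rm op}\le\sinh(\pi/4)<1$.

Given the candidates, let $(\varepsilon_t)_{t\le2T}$ be the signs of a centred Gaussian vector with covariance matrix
$$\begin{pmatrix}I&B\\B^\top&I\end{pmatrix}.$$
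Conditionally on the candidates, each sign is uniform and the signs within one half are independent. For $t\in H_1$ and $\tau\in H_2$, the conditional mean of $\varepsilon_t\varepsilon_\tau$ is $\frac2\pi\arcsin B_{t\tau}=A_{t\tau}$.

*Step 4: the law of a pair.* Let $W_t=Y_t^{\varepsilon_t}$. Two coordinates in the same half have law $\mu\otimes\mu$. For $t\in H_1$, $\tau\in H_2$ and bounded $g$, (A.1) gives
$$Eg(W_t,W_\tau)=\frac14\sum_{a,b=\pm1}E\Big[g(Y_t^a,Y_\tau^b)\Big(1-\frac18\langle ax_t,bx_\tau\rangle\Big)\Big].$$
Now $ax_t=\frac12(U(Y_t^a)-U(Y_t^{-a}))$ and $\int U=0$. Integrating out the two discarded candidates shows that the right-hand side equals $\iint g\,(1-K/32)$.

Finally, permute $W_1,\dots,W_{2T}$ uniformly at random. Two given positions come from different halves with probability $T/(2T-1)$. This is a compensating block with $c_T=T/(32(2T-1))>1/64$. □

### A.2 Proofs: Density estimation

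We use two standard inequalities. The first is
$$|\operatorname{cov}(g(Y),g'(Y'))|\le4\alpha(Y,Y')\|g\|_\infty\|g'\|_\infty\tag{A.2}$$
(Hall and Heyde, 1980, Theorem A.5). The second is the little Grothendieck theorem (Pisier, 2012, Section 5). If $\Lambda$ is a bounded operator from a real $L_\infty$ space into a Hilbert space, then
$$\sum_j\|\Lambda g_j\|^2\le\frac\pi2\,\|\Lambda\|^2\,\Big\|\sum_jg_j^2\Big\|_\infty.\tag{A.3}$$
The use of Grothendieck's inequality for mixing Hilbert-valued variables goes back to Dehling and Philipp (1982).

**Lemma A.1.** *Let $v\ne1$. Suppose that $r=\infty$, or that $r=2$ and $v>1+1/q$. Then for every process in $\mathcal P_v$,*
$$E\Big|\frac1T\sum_{t=1}^T\Phi(Z_t)-\Phi[f]\Big|^2\le c_2\,\sigma_T^2\,\|\Phi\|_r^2,$$
*where $c_2$ depends only on $M,C,v$ and $q$.*

**Proof.** Let $\Lambda g=T^{-1}\sum_tg(Z_t)-\int gf$. By (A.2),
$$E(\Lambda g)^2\le T^{-1}\Big(1+8C\sum_{k<T}k^{-v}\Big)\|g\|_\infty^2\lesssim\sigma_T^2\|g\|_\infty^2 .$$
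For $r=\infty$, apply (A.3) to the coordinates of $\Phi$.

For $r=2$, consider the integral operator with kernel $F_k$. By (A.2) its norm from $L_\infty$ to $L_1$ is at most $4Ck^{-v}$. By Hölder's inequality its norm from $L_{2/(1+q)}$ to $L_{p_F}$ is at most $C$. The Riesz–Thorin theorem, with weight $q/(1+q)$ on the first bound, shows that its norm on $L_2$ is $\lesssim k^{-vq/(1+q)}$. This is summable when $v>1+1/q$.

Since also $\operatorname{var}g(Z_0)\le M\|g\|_2^2$, we obtain $E(\Lambda g)^2\lesssim T^{-1}\|g\|_2^2$. This holds first for bounded $g$, and then for all $g\in L_2$ by approximation. Summing over the coordinates of $\Phi$ completes the proof. □

The next lemma identifies (3.2) as the condition dual to the width. Its first part adapts the separation argument of Pietsch (1967).

**Lemma A.2.** *(i) If $0\le\epsilon<w_r(\sigma)$, there is a finitely valued random $h\in\mathcal H$ which satisfies (3.2) and always has $\|h\|>\epsilon$.*

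*(ii) If a finitely valued random $h\in\mathcal H$ satisfies (3.2) with $r=2$, then $E\|h\|\le2w_2(\sigma)$.*

**Proof.** (i) The set $\mathcal B=\{h\in\mathcal H:\|h\|>\epsilon\}$ is nonempty. The unit ball $\mathcal U$ of $L_r$ is a weakly compact subset of $L_2$, and the functions $\chi_h(g)=(\int gh)^2$ are continuous on it. It suffices to find a convex combination of the $\chi_h$, $h\in\mathcal B$, whose maximum is less than $\sigma^2$.

Suppose there is none. Then their convex hull is disjoint from the open convex set $\{\chi\in C(\mathcal U):\max\chi<\sigma^2\}$. A separating functional is positive, because this open set is stable under subtraction of nonnegative functions. After normalising, we obtain a probability measure $\nu$ on $\mathcal U$ with
$$\int\chi_h\,d\nu\ge\sigma^2\qquad\text{for all }h\in\mathcal B .$$

By Bessel's inequality, the quadratic form $h\mapsto\int\chi_h\,d\nu$ on $L_2$ has trace at most one. It therefore equals $\sum_i\lambda_i(\int e_ih)^2$, with orthonormal $e_i$, $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. Put $\Phi=(\sqrt{\lambda_i}\,e_i)_i$. Then $\|\Phi\|_2\le1$ and $|\Phi[h]|^2=\int\chi_h\,d\nu$.

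If $r=\infty$, we also have $|\Phi[h]|\le\|h\|_1$ for all $h\in L_2$. Thus $|\langle a,\Phi\rangle|\le1$ almost everywhere for each unit vector $a\in\ell^2$. By separability of $\ell^2$, $\|\Phi\|_\infty\le1$.

In both cases, every $h\in\mathcal H$ with $|\Phi[h]|<\sigma$ has $\|h\|\le\epsilon$. By scaling, the same holds when $|\Phi[h]|=\sigma$. Hence $w_r(\sigma)\le\epsilon$, a contradiction.

(ii) If $\|\Phi\|_2\le1$, then applying (3.2) to each coordinate gives $E|\Phi[h]|^2\le\sigma^2$. Now use (2.1) and take the infimum over $\Phi$. □

**Proof of Theorem 3.1.** (i) The argument is a form of Lepski's (1990) method with unknown noise level; compare Liu and Gao (2019). Put $\sigma=\lambda\sigma_T$.

If $\sigma\ge1$, then $w_r(\sigma)=\sup_{\mathcal H}\|h\|$, and the probability in question is zero. Otherwise choose $j$ with $\sigma/2<2^{-j}\le\sigma$. Then $1\le j\le\lceil\log_2T\rceil$.

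If $f\in\mathcal C_j$, then $\hat f_r\in\mathcal C_j$, because the sets are nested. In that case $h=(\hat f_r-f)/M$ belongs to $\mathcal H$ and satisfies $|\Phi_j[h]|\le2^{-j}$. Hence
$$\|\hat f_r-f\|\le Mw_{\Phi_j}(2^{-j})\le2Mw_r(\sigma).$$
By Lemma A.1 and Chebyshev's inequality,
$$P(f\notin\mathcal C_j)\le c_2\sigma_T^2\sum_{i\le j}4^i\le\frac{16c_2}{3\lambda^2}.$$

(ii) Since $w_2\le w_\infty$, it suffices to treat $r=2$ when $v>1$ and $r=\infty$ when $v<1$. Let $\epsilon=\frac23w_r(\lambda\sigma_T)$, and take $h$ from Lemma A.2(i) with $\sigma=\lambda\sigma_T$. Let $\zeta$ be independent of $h$, equal to each of $\pm1$ with probability $1/(2\lambda^2)$, and zero otherwise.

The random function $\zeta h$ is symmetric and bounded by one, and it satisfies (3.2) with $\sigma=\sigma_T$. Let $P_0$ be the law of the process which Proposition 3.3 associates with it. Its marginal density is $1$.

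For a nonzero value $g$ of $\zeta h$, let $P_g$ denote independent sampling from $1+g\in\mathcal F$. If $P_g(\|\tilde f-1-g\|\ge\epsilon/2)\ge1/2$ for some such $g$, we are done. Otherwise, since $\|g\|>\epsilon$, the triangle inequality gives $P_g(\|\tilde f-1\|\ge\epsilon/2)\ge1/2$ for all of them. Therefore
$$P_0\big(\|\tilde f-1\|\ge\epsilon/2\big)\ge\frac1{130}\cdot\frac1{\lambda^2}\cdot\frac12 .$$
When $v>1$, all the processes used here are pairwise independent. □

**Proof of Corollary 3.2.** The lower bounds follow from Theorem 3.1(ii) with $\lambda=1$. By Theorem 3.1(i) and (2.1),
$$P\big(\|\hat f_r-f\|>2M\lambda w_r(\sigma_T)\big)\le c_1\lambda^{-2}\qquad\text{for }\lambda\ge1.$$
Integration over $\lambda$ gives the upper bounds.

In the translation invariant case, let $\|\Phi\|_2\le1$ and put $\tilde\Phi(z)=\Phi(z+\cdot)$. This is an element of the separable Hilbert space $L_2(\mathbb T^d;\ell^2)$, which we identify with $\ell^2$. We have $\|\tilde\Phi\|_\infty\le1$ and
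$$|\tilde\Phi[h]|^2=\int|\Phi[h(\cdot-y)]|^2\,dy .$$
If $h\in\mathcal H$ and $|\tilde\Phi[h]|\le\sigma$, then some translate $h'$ of $h$ has $|\Phi[h']|\le\sigma$. Thus $\|h\|=\|h'\|\le w_\Phi(\sigma)$, which proves $w_\infty\le w_2$. □

### A.3 Proofs: Besov classes, distribution functions and linear estimators

We use the following properties of wavelets (Meyer, 1992). For $1\le t\le\infty$,
$$\Big\|\sum_kc_k\psi_{jk}\Big\|_t\asymp2^{jd(1/2-1/t)}\|c\|_{\ell^t},\qquad\sum_k\psi_{jk}^2\lesssim2^{jd}.\tag{A.4}$$
In particular, $\|Q_jh\|_p\lesssim2^{jd(1/t-1/p)_+}\|Q_jh\|_t$. If $I_{jk}$ is the dyadic cube associated with $\psi_{jk}$, then for $1<p<\infty$,
$$\Big\|\sum_{j,k}c_{jk}\psi_{jk}\Big\|_p\asymp\Big\|\Big(\sum_{j,k}c_{jk}^22^{jd}1_{I_{jk}}\Big)^{1/2}\Big\|_p.\tag{A.5}$$

**Lemma A.3.** *In the setting of Theorem 3.4, the following hold for all sufficiently small $\sigma$.*

*(i) There is a map $\Phi$ with $|\Phi|\le1$ such that, for all $h$,*
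$$\|h\|_p\lesssim\rho(\sigma)\big(\|h\|_{s,\kappa}+|\Phi[h]|/\sigma\big).$$

*(ii) There is a finitely valued random $h\in\mathcal H$ which satisfies (3.2) with $r=2$ and has $E\|h\|_p\gtrsim\rho(\sigma)$.*

**Proof.** Put $b_1=s+d/2$ and $b_2=s+d-d/\kappa$, and define real numbers $J_i$ by $2^{-b_iJ_i}=\sigma$. Note that $0<\gamma<1$, and that for all $\vartheta$,
$$b_2(\vartheta-\gamma_2)-b_1(\vartheta-\gamma_1)=d\Big(\frac\vartheta2+\frac{1-\vartheta}\kappa-\frac1p\Big).\tag{A.6}$$
Call the case $\gamma_1=\gamma_2$, $\kappa\ne2$ *critical*. In this case (A.6) gives
$$\frac1p=\frac\gamma2+\frac{1-\gamma}\kappa,\tag{A.7}$$
so that $1<p<\infty$.

(i) By homogeneity, assume that $\|h\|_{s,\kappa}\le1$ and $|\Phi[h]|\le\sigma$. We take
$$\Phi=c\,\big(\omega_j2^{-jd/2}\psi_{jk}\big)_{j,k},$$
with weights $0\le\omega_j\le1$ satisfying $\sum_j\omega_j^2\lesssim1$. By (A.4), $|\Phi|\le1$ for a small constant $c$. Then
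$$\sum_j\omega_j^22^{-jd}\|Q_jh\|_2^2\lesssim\sigma^2,\qquad\|Q_jh\|_\kappa\le2^{-js}.\tag{A.8}$$

*The noncritical case.* For $\vartheta\in[0,1]$ let $1/t=\vartheta/2+(1-\vartheta)/\kappa$. Hölder's inequality gives $\|Q_jh\|_t\le\|Q_jh\|_2^\vartheta\|Q_jh\|_\kappa^{1-\vartheta}$. Together with (A.4), (A.6) and (A.8), this yields
$$\|Q_jh\|_p\lesssim(\sigma/\omega_j)^\vartheta\,2^{j\beta(\vartheta)},\qquad\beta(\vartheta)=\max_{i=1,2}b_i(\vartheta-\gamma_i).$$

Either $\gamma_1\ne\gamma_2$, or the two affine functions in this maximum coincide. Hence there are an index $i$ and an $\eta>0$ such that $\beta(\vartheta)=b_i(\vartheta-\gamma)$ on $[\gamma-\eta,\gamma+\eta]\subset[0,1]$. Take $\omega_j=2^{-b_i\eta|j-J_i|/2}$. Use $\vartheta=\gamma+\eta$ for $j\le J_i$ and $\vartheta=\gamma-\eta$ for $j>J_i$. This gives
$$\|Q_jh\|_p\lesssim\omega_j^{-1}\sigma^\gamma2^{-b_i\eta|j-J_i|}=\sigma^\gamma\omega_j ,$$
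and the sum over $j$ is $\lesssim\sigma^\gamma$.

*The critical case.* Let $J=\lceil\log_2(1/\sigma)/(s-d/\kappa)\rceil$. Take $\omega_j=J^{-1/2}$ for $j\le J$ and $\omega_j=0$ otherwise. The levels above $J$ contribute at most $\sum_{j>J}\|Q_jh\|_\infty\lesssim\sigma$. For the other levels put
$$D_1=\max_{j\le J}2^{-jd/2}|Q_jh|,\qquad D_2=\max_{j\le J}2^{js}|Q_jh| .$$
By (A.8), $\|D_1\|_2\lesssim\sigma J^{1/2}$ and $\|D_2\|_\kappa\lesssim J^{1/\kappa}$. Summing two geometric series gives, pointwise,
$$\sum_{j\le J}|Q_jh|\le\sum_{j\in\mathbb Z}\big(2^{jd/2}D_1\wedge2^{-js}D_2\big)\lesssim D_1^\gamma D_2^{1-\gamma}.$$
By Hölder's inequality and (A.7), the $L_p$ norm of the right-hand side is $\lesssim\sigma^\gamma J^{1/p}$.

(ii) Fix a finite set $\mathcal J$ of positive levels. For $j\in\mathcal J$, let $\theta_j\in(0,1]$ be a multiple of $2^{-jd}$. Among the $2^{jd}$ wavelets of one fixed type at level $j$, choose a uniformly random subset $S_j$ containing a proportion $\theta_j$ of them. Make these choices independently over $j$. With independent random signs $\varepsilon_{jk}$, put
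$$h=\sum_{j\in\mathcal J}a_j2^{-jd/2}\sum_{k\in S_j}\varepsilon_{jk}\psi_{jk},\qquad a_j=c\,2^{-js}\theta_j^{-1/\kappa}.$$

By (A.4), $\|Q_jh\|_t\asymp a_j\theta_j^{1/t}$. Also $a_j\le c2^{-j(s-d/\kappa)}$, which is summable. So $h\in\mathcal H$ when $c$ is small. The wavelet coefficients of $h$ are centred and uncorrelated, with variances $a_j^22^{-jd}\theta_j$ or zero. Thus, for small $c$, (3.2) holds with $r=2$ provided that
$$2^{-j(2s+d)}\theta_j^{1-2/\kappa}\le2\sigma^2\qquad\text{for }j\in\mathcal J.\tag{A.9}$$

The single level $j=\lceil J_1\rceil$ with $\theta_j=1$ satisfies (A.9) and gives $\|h\|_p\asymp\sigma^{\gamma_1}$. The single level $j=\lceil J_2\rceil$ with $\theta_j=2^{-jd}$ satisfies (A.9) and gives $\|h\|_p\asymp\sigma^{\gamma_2}$. This settles the noncritical case.

In the critical case let
$$\theta_j^*=\big(\sigma^22^{j(2s+d)}\big)^{1/(1-2/\kappa)} .$$
Its logarithm is a nonconstant affine function of $j$. It equals $1$ at $j=J_1$ and $2^{-jd}$ at $j=J_2$. So $2^{-jd}\le\theta_j^*\le1$ between these two points, and $|J_1-J_2|\asymp\log(1/\sigma)$.

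Round $\theta_j^*$ down to a multiple $\theta_j$ of $2^{-jd}$. This changes it by a factor of at most two, so (A.9) holds. Let $\mathcal J$ consist of the integers between $J_1$ and $J_2$, omitting a bounded number near $J_1$ so that $\sum_{\mathcal J}\theta_j\le1/2$. By (A.7),
$$a_j\theta_j^{1/p}=(a_j\theta_j^{1/2})^\gamma(a_j\theta_j^{1/\kappa})^{1-\gamma}\asymp(\sigma2^{jd/2})^\gamma2^{-js(1-\gamma)}=\sigma^\gamma .$$
Hence $\Gamma=\sum_{\mathcal J}a_j^p\theta_j$ is of order $\sigma^{\gamma p}\log(1/\sigma)$.

Let $D=\max_{j\in\mathcal J,\,k\in S_j}a_j1_{I_{jk}}$. By (A.5), $\|h\|_p\gtrsim\|D\|_p$. We always have $\|D\|_p^p\le\Gamma$. A given point is covered at level $j$, and at no other level, with probability at least $\theta_j/2$. So $E\|D\|_p^p\ge\Gamma/2$. These two bounds imply $E\|D\|_p\ge\Gamma^{1/p}/2$, as required. □

**Proof of Theorem 3.4.** Lemma A.3(i) gives $w_\infty\lesssim\rho$. Lemmas A.3(ii) and A.2(ii) give $w_2\gtrsim\rho$. Now apply Corollary 3.2, whose upper bound $w_\infty(\sigma_T)$ is attained by $\hat f_\infty$. □

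**Proof of Corollary 3.5.** Here $\mathcal S=L_1$ and $\|h\|=\sup_z|\int_{[0,z)}h|$. By Corollary 3.2 it suffices to show that both widths are of order $\sigma\log^d(1/\sigma)$.

Let $J=\lceil\log_2(1/\sigma)\rceil$ and $\Phi=(J+1)^{-d/2}(1_I)_I$. The index $I$ runs over all products of dyadic intervals of length at least $2^{-J}$, so $|\Phi|=1$. Up to a set of measure $d2^{-J}$, each box $[0,z)$ is a disjoint union of at most $(J+1)^d$ such products. For $h\in\mathcal H$, the Cauchy–Schwarz inequality gives
$$\|h\|\le(J+1)^d|\Phi[h]|+d2^{-J}.$$
This proves the upper bound for $w_\infty$.

For the lower bound we use the conjugate Dirichlet kernel, an analogue of the harmonic profile in Narayanan (2018). Let $m=\lfloor\sigma^{-1/d}/2\rfloor$, and let $Y$ be uniform on the grid of mesh $1/(2m+1)$ in $\mathbb T^d$. Put
$$h(z)=\sigma\prod_{i=1}^d\Big(2\sum_{k=1}^m\sin2\pi k(z_i-Y_i)\Big).$$
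Then $h\in\mathcal H$. Its Fourier coefficients have modulus at most $\sigma$, and its frequencies lie in $[-m,m]^d$. The corresponding characters are orthogonal on the grid, so (3.2) holds with $r=2$.

The integral of $h$ over $Y+[0,1/2)^d$ equals
$$\sigma\Big(\frac2\pi\sum_{k\le m,\ k\text{ odd}}\frac1k\Big)^d\asymp\sigma\log^d(1/\sigma).$$
This set is a union of at most $2^d$ boxes, so the integral is at most $4^d\|h\|$. Lemma A.2(ii) completes the proof. □

**Proof of Theorem 3.6.** Write $\sigma=\sigma_T$. Let $j$ be the largest integer with $\sigma2^{j(s+d-d/p)}\le1$, and put $m=2^{jd}$. Then
$$\sigma m^{1-1/p}\asymp2^{-js}\asymp\sigma^{s/(s+d-d/p)},\qquad\sigma^2m\le1 .$$

For the upper bound, use the empirical wavelet projection onto the levels up to $j$. Its bias is $\lesssim2^{-js}$. By Lemma A.1 and (A.4), its expected stochastic error is $\lesssim\sigma m^{1/2}$ in $L_2$, and hence $\lesssim\sigma m^{1-1/p}$ in $L_p$.

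For the lower bound, let a linear estimator have maximal risk $R$, and write $\mathcal Lg=\int Lg$. Jensen's inequality gives $\|\mathcal Lf-f\|_p\le R$ for $f\in\mathcal F$. Hence $\|\mathcal Lg-g\|_p\le2R$ for $g\in\mathcal H$.

Fix a smooth nonzero function with values in $[0,1]$ and support inside $(0,1)^d$. Let $\phi_1,\dots,\phi_m$ be its rescaled copies on the dyadic cubes of level $j$, and put $g_k=\phi_k-m^{-1}\sum_l\phi_l$. For a small constant $c$ and all signs $\varepsilon_k$, the function $c2^{-js}\sum_k\varepsilon_kg_k$ belongs to $\mathcal H$.

For $p\ge2$, real numbers $x_k$ and independent random signs, we have $\sum_k|x_k|^p\le E|\sum_k\varepsilon_kx_k|^p$. Apply this pointwise to $x_k=\mathcal Lg_k-g_k$ and integrate. By Hölder's inequality,
$$\frac1m\sum_k\|\mathcal Lg_k-g_k\|_p\lesssim R\,2^{js}m^{-1/p}.\tag{A.10}$$

Now let $h=\sigma mg_k$, with $k$ uniformly random. Then $h\ge-\sigma$, $\int h=0$, $Eh(z)=0$ and $Eh(z)^2\le\sigma^2m\le1$. Moreover,
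$$E\Big(\int gh\Big)^2\le\sigma^2m\sum_k\Big(\int g\phi_k\Big)^2\le\sigma^2\|g\|_2^2 .$$
So Proposition 3.3 applies, for $v>1$ as well as for $v<1$. Together with Jensen's inequality it gives
$$130R\ge E\|\mathcal L(1+h)-1\|_p\ge E\|\mathcal Lh\|_p-R .$$
By (A.10), $E\|\mathcal Lh-h\|_p\lesssim R$. Therefore $R\gtrsim E\|h\|_p\asymp\sigma m^{1-1/p}$. □

### A.4 Proofs: Nonparametric regression and panel time series

**Proof of the upper bounds in Theorems 4.1 and 5.1.** Theorem 4.1 is the case $N=1$, so we treat the panel. For a function $g(x,z)$ bounded by one, (A.2) shows that the pooled average $(NT)^{-1}\sum_{t,i}g(X_{t,i},Z_{t,i})$ has variance
$$\lesssim N^{-1}T^{-(v\wedge1)}+T^{-(u\wedge1)} .$$
The pairs with $t=\tau$ contribute at most $1/T$ and are included in this bound. By convexity, the variance is also at most the largest variance of a single individual's time average, which is $\lesssim T^{-(v\wedge1)}$. Use the first bound if $u\ge v$ and the second if $u<v$. In both cases the variance is $\lesssim1/n$.

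Put $\sigma=n^{-1/2}$, $\bar f=N^{-1}\sum_if_i$ and $\bar g=\varphi\bar f$. Take $\Phi$ from Lemma A.3(i). By (A.3), the pooled averages of $\Phi(Z_{t,i})$ and $X_{t,i}\Phi(Z_{t,i})$ estimate $\Phi[\bar f]$ and $\Phi[\bar g]$ with mean squared error $\lesssim\sigma^2$.

Both $\bar f$ and $\bar g$ lie in the Besov ball of radius $\Delta+1$. Let $\check f$ and $\check g$ be the minimum distance estimators over this ball, defined as in Remark 3.2 with $\sigma$ in place of $\sigma_T$. By (3.1) and Lemma A.3(i),
$$E\|\check f-\bar f\|_p+E\|\check g-\bar g\|_p\lesssim\rho(\sigma).$$
Put $\check\varphi=\check g/(\check f\vee M^{-1})$. Since $|\varphi|\le1$ and $\bar f\ge1/M$,
$$|\check\varphi-\varphi|\le M\big(|\check g-\bar g|+|\check f-\bar f|\big),$$
which proves the upper bounds. □

**Proof of the lower bound in Theorem 4.1.** Let $\mathcal H$ be as in Theorem 3.4. We apply Theorem 3.1(ii) on $\{-1,1\}\times\mathbb T^d$, with the uniform measure, the $L_p$ loss and the symmetric convex set $\{xh(z):h\in\mathcal H\}$.

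The density $1+xh(z)$ has a uniform design and regression function $h$, so it satisfies Assumption 4.1. An estimator $\tilde\varphi$ gives the density estimator $1+x\tilde\varphi(z)$, which has the same loss. If $h$ is the random function of Lemma A.3(ii), then $xh(z)$ also satisfies (3.2) with $r=2$. By Lemma A.2(ii), the width $w_2$ of this problem is $\gtrsim\rho$, and the lower bound follows. The processes in the proof of Theorem 3.1(ii) have the additional properties stated in the theorem. □

**Proof of the lower bound in Theorem 5.1.** First let all individuals be identical copies of one series with 2-mixing size $u\vee v$. This panel satisfies Definition 5.1, so Theorem 4.1 gives the lower bound $\rho(T^{-((u\vee v)\wedge1)/2})$. If $v>1$, this completes the proof.

Let $v<1$ and $m=\lceil T^v\rceil$. It remains to prove the lower bound $\rho((Nm)^{-1/2})$. Take $Nm$ consecutive observations from any stationary pairwise independent process satisfying Assumption 4.1, and give a separate pool of $m$ of them to each individual. At each of $2T$ times, let each individual report a uniformly chosen member of its pool, all choices being independent. Concatenate independent copies of this array with a common uniform shift, as in Section A.1.

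Observations on different individuals are pairwise independent. Two observations on one individual in the same block use the same pool member with probability $1/m$, and are otherwise independent. Their coefficient $\alpha$ at lag $k<2T$ is therefore at most $1/(4m)\le k^{-v}$, and it vanishes at larger lags. So Definition 5.1 holds for every $u$.

With probability greater than $1/2$, the observed times lie in one block. On this event the panel is generated from the $Nm$ original observations by a randomisation which does not depend on their law. Hence a panel estimator with maximal risk $R$ yields a randomised estimator, based on $Nm$ pairwise independent observations, with maximal risk at most $2R$. The pairwise independent case of Theorem 4.1 gives $R\gtrsim\rho((Nm)^{-1/2})$. □
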